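# CRITICAL RATES OF ALMOST EVERYWHERE STABILITY IN CONVEX SEMI-INFINITE PROGRAMS WITH MOVING INDEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Klatte and Henrion showed that, under the extended Mangasarian–Fromovitz constraint qualification, a strict minimizer of order $\kappa$ of a semi-infinite program is Hölder stable with rate $1/\kappa$ when the data and the index set vary in a Lipschitz way. We determine how much is gained by neglecting a Lebesgue null set of parameters. Suppose that the programs are convex, $\kappa>1$, and the parameter is finite-dimensional. Suppose also that the parameter gradients of the data, including the motion of the indices, are $\beta$-Hölder in the parameter and Lipschitz in the decision variable. Then every rate $r\le1$ below $\min\{(1+\beta)/\kappa,\,1/(\kappa-1)\}$ holds at almost every parameter satisfying their hypotheses. Each rate above this threshold fails at all parameters in some linear semi-infinite program, whose dimension depends on the rate. Above $1/(\kappa-1)$, this happens even if the indices move with constant velocities. For $\kappa=2$ and $\beta=1$, the modulus $\delta\log^\theta(1/\delta)$ holds almost everywhere if $\theta>1$ and may fail everywhere if $\theta<1$.

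## 1 INTRODUCTION

We study how fast the minimizer of a semi-infinite program can respond to a motion of the index set. Let

$$\mathrm P(t):\qquad f(t,x)\to\min_x\quad\text{s.t.}\quad x\in M(t),$$

where $M(t)\subset\mathbb R^n$ is described by

$$h_i(t,x)=0\quad(i=1,\dots,p),\qquad g(t,x,y)\ge0\quad(\forall y\in K(t)).$$

The index set is $K(t)=\{\Phi(t,y)\mid y\in Y\}$, with $Y$ a nonempty compact set in a Euclidean space and $\Phi$ continuous. We put $G(t,x,y):=g(t,x,\Phi(t,y))$. If $\Phi$ is affine in $t$, the indices are said to move with *constant velocities*.

**Standing Assumptions (SA).** The parameter ranges over an open set $T\subset\mathbb R^m$, and $\kappa>1$, $0<\beta\le1$. Further,

$$f,h,G\text{ and their }x\text{-gradients exist and are continuous},\tag{1.1}$$

$$f(t,\cdot)\text{ is convex},\quad h(t,\cdot)\text{ is affine},\quad G(t,\cdot,y)\text{ is concave}.\tag{1.2}$$

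Finally, each function $\varphi$ among $f$, $h_i$, $G(\cdot,\cdot,y)$ is differentiable in $t$, and

$$\|\nabla_t\varphi(t,x)\|\le C,\qquad\|\nabla_t\varphi(t,x)-\nabla_t\varphi(t',x')\|\le C(\|t-t'\|^\beta+\|x-x'\|)\tag{1.3}$$

on compact subsets of $T\times\mathbb R^n$, uniformly in $y$.

Condition (1.3) holds if $f,h,g$ are $C^{1,1}$ and the trajectories $\Phi(\cdot,y)$ are uniformly $C^{1,\beta}$. No convexity with respect to $t$ is required.

Our starting point is Proposition 4.2 of Klatte and Henrion [15], which builds on [1, 14]. For Lipschitz data and a Lipschitz multifunction $K$, it gives the rate $1/\kappa$ at each strict minimizer of order $\kappa$ that satisfies the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). The classical examples [8] show that this rate can be attained at an individual parameter. Shapiro [20] obtains the rate 1 under additional conditions. Kruger, López, Yang and Zhu [16, 17] characterize Hölder calmness at a given parameter under perturbations of the cost vector and the right-hand side.

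Other results suggest that bad parameters are rare. For linear perturbations of the objective, this follows from the differentiability of monotone maps almost everywhere [18]. Generic smooth families are treated in [12], and semialgebraic ones in [5, 6]. On the other hand, convex solution paths can have infinite length [7]. Our purpose is to find the critical rate at *almost every* parameter of an *arbitrary* family satisfying SA. We are not aware of an earlier determination of this rate. It is

$$r^*:=\min\Big\{\frac{1+\beta}{\kappa},\ \frac1{\kappa-1}\Big\}.$$

Thus smoothness of the motion improves on $1/\kappa$, but for $\kappa>2$ the improvement stops at $\beta=1/(\kappa-1)$.

Section 2 shows that every rate $r\le1$ with $r<r^*$ holds at almost every parameter where EMFCQ and growth of order $\kappa$ are satisfied. The growth constant may depend arbitrarily on the parameter. For $\kappa=2$ and $\beta=1$, we obtain the modulus $\delta\log(1/\delta)(\log\log(1/\delta))^2$.

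Section 3 contains the matching examples. They are linear, have a scalar parameter, and satisfy EMFCQ and the growth condition uniformly. For $r^*<r<1$, their minimizers obey $\|x(t)-x(s)\|\ge c|t-s|^r$ for *all* $s,t$. For $\kappa=2$ and $0<\theta<1$, we obtain $\|x(t)-x(s)\|\ge c|t-s|\log^\theta(e/|t-s|)$ with constant velocities. The number of variables depends on $r$ or $\theta$. A last example shows that convexity cannot be omitted. Section 4 lists what remains open.

We close this section with some notation. The Euclidean norm is $\|\cdot\|$. On $\mathbb R^m$ we also use the maximum norm $|\cdot|$, with closed balls $B(t,\delta)$. Outer Lebesgue measure is denoted by $\operatorname{meas}$. The letters $c,C$ stand for positive constants that may change from line to line.

Let $\psi(t)$ be the set of minimizers of $\mathrm P(t)$. A minimizer $x(t)$ is *strict of order $\kappa$* if
$$f(t,x)\ge f(t,x(t))+c\|x-x(t)\|^\kappa$$
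for all $x\in M(t)$ near $x(t)$. EMFCQ requires that the $\nabla_xh_i$ be linearly independent and that some vector orthogonal to them have positive inner product with $\nabla_xg$ at every active index. We write $T_\kappa$ for the set of $t$ at which $\mathrm P(t)$ has a strict minimizer $x(t)$ of order $\kappa$ satisfying EMFCQ. By convexity, $\psi(t)=\{x(t)\}$ for such $t$.

We call $x(t)$ *stable with modulus $\omega$* if, for some $C$ and all $s\ne t$ near $t$,

$$\psi(s)\neq\emptyset,\qquad\|x-x(t)\|\le C\,\omega(|s-t|)\quad(\forall x\in\psi(s)).$$

For $\omega(\delta)=\delta^r$, $0<r\le1$, this is stability *with rate $r$* in the sense of [15].

## 2 STABILITY AT ALMOST EVERY PARAMETER

The proof rests on two observations. As long as minimizers move with speed at most $\Lambda$, the optimal value is close to a semiconvex function. Wherever the optimal value is nearly affine, the growth condition makes $\psi$ nearly affine too. Together these show that the speed $\Lambda$ is seldom reached.

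The use of convex envelopes to bound a distribution function is borrowed from elliptic regularity theory [10]. The use of slope martingales is familiar from the study of Zygmund functions [2].

### 2.1 Preliminaries

We first remove the constraints by an exact penalty.

**Lemma 2.1** *Suppose SA, and let $t^0\in T_\kappa$. There are a closed cube $U\subset T$ centered at $t^0$, a closed ball $V\subset\mathbb R^n$, a continuous function $F:U\times V\to\mathbb R$ and a constant $C_0$ with the following properties, where $v(s):=\min_VF(s,\cdot)$.*

a. *For $s\in U$, one has $\psi(s)=\operatorname{argmin}_VF(s,\cdot)$.*

b. *For $t\in U\cap T_\kappa$, there is $c_t>0$ with $F(t,x)\ge v(t)+c_t\|x-x(t)\|^\kappa$ on $V$.*

c. *If $s=\sum\lambda_is_i$ is a convex combination of points of $U$, $x_i\in\psi(s_i)$ and $x^*\in V$, then*
$$F\Big(s,\sum\lambda_ix_i\Big)\le\sum\lambda_i\Big[v(s_i)+C_0\|s_i-s\|\big(\|s_i-s\|^\beta+\|x_i-x^*\|\big)\Big].\qquad\diamond$$

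**Proof.** We regard $\mathrm P(t)$ as a program with the fixed index set $Y$ and use two known consequences of EMFCQ.

First, for $s$ near $t^0$, the minimizers of $\mathrm P(s)$ restricted to a small closed ball about $x(t^0)$ exist, and they converge to $x(t^0)$ as $s\to t^0$ [15, Proposition 4.1]. By convexity, they form the whole set $\psi(s)$.

Second, the constraints are metrically regular ([11, 19], see also [15, Theorem 3.3]). That is, near $(t^0,x(t^0))$,

$$\operatorname{dist}(x,M(s))\le c_M\,\pi(s,x),\qquad\pi(s,x):=\max\Big\{0,\ \max_i|h_i(s,x)|,\ \max_{y\in Y}(-G(s,x,y))\Big\}.$$

Choose $V$ and then $U$ so that this estimate holds on $U\times V$ and $\emptyset\ne\psi(s)\subset V$ on $U$. A nearest point $x'\in M(s)$ to $x\in V$ lies in the concentric ball $V'$ of triple radius. Let $c_f$ be a Lipschitz constant on $V'$ of all $f(s,\cdot)$, $s\in U$, and put $F:=f+c_M(c_f+1)\pi$. Then

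$$F(s,x)\ge f(s,x')+\|x-x'\|,$$

and $F=f$ at feasible points. This proves a. It also proves b, because convexity extends the growth condition, with a smaller constant, to $M(t)\cap V'$.

Finally, $F$ is a maximum of functions $\varphi$ that are convex in $x$ and satisfy (1.3) uniformly. For each of them,

$$\varphi(s,x_i)\le\varphi(s_i,x_i)-\langle\nabla_t\varphi(s,x^*),s_i-s\rangle+C_0\|s_i-s\|\big(\|s_i-s\|^\beta+\|x_i-x^*\|\big).$$

Multiply by $\lambda_i$ and sum. The linear terms cancel, and $\varphi(s_i,x_i)\le v(s_i)$. Convexity in $x$ gives c. $\square$

In particular, $v$ is continuous on $U$, and $\psi$ has a compact graph over $U$.

**Lemma 2.2** *Let $B(t,\delta)\subset U$ and $x^*\in\mathbb R^n$. Suppose that $\|\sum\lambda_ix_i-x^*\|\le\eta$ for all convex combinations with $s_i\in B(t,\delta)$, $x_i\in\psi(s_i)$ and $\sum\lambda_is_i=t$. Then there is a linear map $L$ with*
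$$\|x-x^*-L(s-t)\|\le3\sqrt n\,\eta\qquad(s\in B(t,\delta),\ x\in\psi(s)).\qquad\diamond$$

**Proof.** Fix a coordinate $j$. Let $H$ be the convex hull of the points $(s-t,(x-x^*)_j)$ with $s\in B(t,\delta)$ and $x\in\psi(s)$. The function $z\mapsto\sup\{\zeta\mid(z,\zeta)\in H\}$ is finite and concave on $B(0,\delta)$, and it is at most $\eta$ at $0$. A supergradient $a$ at $0$ gives $\zeta\le\eta+\langle a,z\rangle$ on $H$.

Given $(z,\zeta)\in H$, choose any $(-z,\zeta')\in H$. Their midpoint shows that $\zeta+\zeta'\ge-2\eta$. Hence $\zeta\ge-3\eta+\langle a,z\rangle$. Take $a$ as the $j$-th row of $L$. $\square$

### 2.2 A Distribution Estimate

Let $U'$ be the cube concentric with $U$ and of half its size. Let $R_0$ be a half-open cube centered at $t^0$ whose side $\delta_0\le1$ is so small that $B(t,2m\delta_0)\subset U'$ for all $t\in R_0$. Its dyadic subcubes of generation $k$ have side $\delta_k:=2^{-k}\delta_0$.

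Fix $c_0>0$. Let $A$ consist of those $t\in R_0\cap T_\kappa$ for which Lemma 2.1b holds with $c_t=c_0$. For $\Lambda\ge1$, put

$$A_k:=\big\{t\in A\ \big|\ \|x-x(t)\|\le\Lambda\max\{\delta_k,|s-t|\}\ \ \forall s\in U,\ x\in\psi(s)\big\}.$$

These sets decrease with $k$, and $A_0=A$ if $\Lambda\ge\Lambda^*:=\operatorname{diam}V/\delta_0$.

**Proposition 2.3** *There is a constant $C$ such that, for all $\Lambda\ge C$ and $N\ge1$,*

$$\operatorname{meas}(A\setminus A_N)^{1/\kappa}\le\frac C\Lambda\sum_{k<N}\Big(\Lambda^{1/\kappa}\delta_k^{2/\kappa-1}+\delta_k^{(1+\beta)/\kappa-1}\Big).\tag{2.1}$$

*If $\kappa=2$ and $\beta=1$, then also*

$$\operatorname{meas}(A\setminus A_N)\le CN/\Lambda.\qquad\diamond\tag{2.2}$$

**Proof.** All constants below are independent of $\Lambda$, $k$ and $N$.

*Convexification of the optimal value.* Fix $k$, and put $\Lambda_k:=\Lambda+\delta_k^{\beta-1}$ and $\rho:=2C_0\Lambda_k$. Let $w$ be the convex envelope of $v+\rho\|\cdot\|^2$ on $U$. Then

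$$\tilde v(s):=w(s)-\rho\|s\|^2=\inf\sum\lambda_i\big[v(s_i)+\rho\|s_i-s\|^2\big],$$

where the infimum is over all convex combinations $s=\sum\lambda_is_i$ in $U$.

Let $t\in A_k$ and $s\in B(t,\delta_k)$. For $s_i\in U$ and $x_i\in\psi(s_i)$, we have
$$\|s_i-s\|^\beta+\|x_i-x(t)\|\le\Lambda_k(\|s_i-s\|+\delta_k).$$
Lemma 2.1c with $x^*=x(t)$ therefore gives

$$F\Big(s,\sum\lambda_ix_i\Big)\le\sum\lambda_i\big[v(s_i)+\rho\|s_i-s\|^2\big]+\rho\delta_k^2.\tag{2.3}$$

The left side is at least $v(s)$. Consequently $\tilde v\le v\le\tilde v+\rho\delta_k^2$ on $B(t,\delta_k)$. Now apply (2.3) with $s=t$ and $s_i\in B(t,\delta_k)$. The growth condition yields

$$c_0\Big\|\sum\lambda_ix_i-x(t)\Big\|^\kappa\le\sum\lambda_iw(s_i)-w(t)+2\rho\delta_k^2.\tag{2.4}$$

*Affine approximation of $\psi$.* Put $a:=2m\delta_k$, and let $e_j$ be the unit vectors. For $t'\in R_0$, define

$$D(t'):=\sum_{j=1}^m\big[w(t'+ae_j)+w(t'-ae_j)-2w(t')\big]\ge0.$$

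The convex function $w$ satisfies $|w|\le C\Lambda_k$ on $U$, so it is $C\Lambda_k$-Lipschitz on $U'$. The integral over $R_0$ of the $j$-th summand is the difference of the integrals of $w(\cdot+ae_j)-w$ over $R_0$ and $R_0-ae_j$. The symmetric difference of these cubes has measure at most $Ca$. Hence
$$\int_{R_0}D\le C\Lambda_k\delta_k^2.$$

Let $t'$ lie in the same cube of generation $k$ as $t$, and let $l$ be an affine function supporting $w$ at $t'$. The ball $B(t,\delta_k)$ lies in the convex hull of the points $t'\pm ae_j$. Since $w-l$ is convex and nonnegative,

$$\sum\lambda_iw(s_i)-w(t)\le\max_{B(t,\delta_k)}(w-l)\le D(t').$$

Take the infimum over $t'$, insert it into (2.4), and apply Lemma 2.2. We obtain a function $d_k\ge0$ on $R_0$, constant on cubes of generation $k$, such that

$$\int_{R_0}d_k^\kappa\le C\Lambda_k\delta_k^{2-\kappa},\tag{2.5}$$

and, for every $t\in A_k$, a linear map $L_k(t)$ with

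$$\|x-x(t)-L_k(t)(s-t)\|\le\delta_kd_k(t)\qquad(s\in B(t,\delta_k),\ x\in\psi(s)).\tag{2.6}$$

*Proof of (2.1).* We use the operator norm from $(\mathbb R^m,|\cdot|)$ to $(\mathbb R^n,\|\cdot\|)$ and omit the argument $t$. Let $t\in A_k\setminus A_{k+1}$. The inequality defining $A_{k+1}$ can then fail only for $|s-t|<\delta_k$. Thus (2.6) gives

$$\Lambda/2<\|L_k\|+d_k.\tag{2.7}$$

It also gives $\|L_0\|\le\Lambda^*+d_0$ and $\|L_{j+1}-L_j\|\le2d_j+d_{j+1}$ for $j<k$. For $\Lambda\ge4\Lambda^*$, it follows that $\sum_{k<N}d_k>\Lambda/12$ on $A\setminus A_N$. The inequalities of Chebyshev and Minkowski, together with (2.5), prove (2.1).

*Proof of (2.2).* Now (2.5) reads $\int d_k^2\le C\Lambda$. Define $u_j(s):=\max\{x_j\mid x\in\psi(s)\}$. These functions are bounded and upper semicontinuous. For a dyadic cube $R$ with outer normal $\nu$, put

$$\Gamma(R):=\frac1{\operatorname{meas}R}\int_{\partial R}u\,\nu^{\mathrm T}.$$

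For $m=1$, this is the difference quotient of $u$ over $R$. Since integrals over interior faces cancel, $\Gamma(R)$ is the mean of $\Gamma(R')$ over the children $R'$ of $R$. For an affine function, the same integral returns its linear part.

Call a cube of generation $k$ *active* if it meets $A_k$. The parent of an active cube is active. If $t\in R\cap A_k$, then (2.6), read coordinatewise, shows that $\Gamma(R)$ and all $\Gamma(R')$ are within $Cd_k$ of $L_k(t)$.

Set $\Gamma_0:=\Gamma(R_0)$. Let $\Gamma_{k+1}$ equal $\Gamma(R')$ on each child $R'$ of an active cube of generation $k$, and let it equal $\Gamma_k$ elsewhere. This is a martingale on $R_0$ with $\|\Gamma_0\|\le C$ and $\|\Gamma_{k+1}-\Gamma_k\|\le Cd_k$. Orthogonality of its increments and Doob's inequality give

$$\int_{R_0}\max_{k<N}\big(\|\Gamma_k\|+d_k\big)^2\le C+C\sum_{k<N}\int_{R_0}d_k^2\le CN\Lambda.$$

By (2.7), the integrand is at least $c\Lambda^2$ on $A\setminus A_N$. This proves (2.2). $\square$

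### 2.3 Rates of Stability

**Theorem 2.4** *Suppose SA. For almost every $t\in T_\kappa$, the following hold.*

a. *The minimizer $x(t)$ is stable with every rate $r\in(0,1]$ such that $r<r^*$.*

b. *If $\kappa=2$ and $\beta=1$, then $x(t)$ is stable with modulus $\delta\log(1/\delta)(\log\log(1/\delta))^2$, and hence with modulus $\delta\log^\theta(1/\delta)$ for every $\theta>1$.* $\diamond$

**Proof.** Countably many sets $A$ of the above kind cover $T_\kappa$. It therefore suffices to treat one such set and, in a, one value of $r$.

Let $r<\min\{1,r^*\}$, and take $\Lambda=\delta_N^{r-1}$ in (2.1). Its right side is at most $CN$ times a sum of four powers of $\delta_N$, with exponents

$$(1-r)\Big(1-\frac1\kappa\Big),\qquad\frac{1-r(\kappa-1)}\kappa,\qquad1-r,\qquad\frac{1+\beta}\kappa-r.$$

All four are positive. By the Borel–Cantelli lemma, almost every $t\in A$ belongs to the corresponding $A_N$ for all large $N$. For $\delta_N\le|s-t|\le2\delta_N$ and $x\in\psi(s)$, this gives $\|x-x(t)\|\le2|s-t|^r$.

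If $r^*>1$, both geometric series in (2.1) converge. Then $\operatorname{meas}(A\setminus\bigcap_NA_N)\le C\Lambda^{1-\kappa}$. The rate 1 holds on $\bigcap_NA_N$, and letting $\Lambda\to\infty$ completes a.

For b, use (2.2) with $N=2^j$ and $\Lambda=2^jj^2$. The exceptional measures are summable. Hence, for almost every $t\in A$ and all large $j$, we have $\|x-x(t)\|\le2^jj^2|s-t|$ whenever $x\in\psi(s)$ and $\delta_{2^j}\le|s-t|\le\delta_{2^{j-1}}$. This is the asserted modulus. $\square$

**Remark 2.5** If only right-hand sides are perturbed, the gradients in (1.3) do not depend on $x$. The term $\|x_i-x^*\|$ then disappears from Lemma 2.1c, and one may take $\Lambda_k=\delta_k^{\beta-1}$. The same proof gives, almost everywhere, every rate $r\le1$ below $(1+\beta)/\kappa$. The barrier $1/(\kappa-1)$ is thus caused by the coupling of $t$ and $x$, which a moving index set produces. $\diamond$

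## 3 EXAMPLES WHERE BETTER RATES FAIL EVERYWHERE

In Subsections 3.1–3.3 we take $T=(0,1)$ and consider linear programs in the variables $(x,z)\in\mathbb R^d\times\mathbb R$:

$$z\to\min\quad\text{s.t.}\quad z\ge\langle y,(x,1)\rangle\quad(\forall y\in K(t)).\tag{3.1}$$

Only the index set depends on $t$. The direction $(0,1)$ verifies EMFCQ at every feasible point. With constant velocities, SA holds for every $\beta$.

### 3.1 Prescribing the Minimizers

We say that (3.1) *realizes* a curve $u:[0,1]\to\mathbb R^d$ if, for each $t\in T$, its unique minimizer is $(u(t),0)$ and is strict of order $\kappa$, with growth constant and neighborhood radius independent of $t$.

Put $\kappa':=\kappa/(\kappa-1)$. For $u$ to be realized, it suffices that $(u(t),0)$ be feasible and that the constraints imply

$$z\ge\langle\xi,x-u(t)\rangle-C\|\xi\|^{\kappa'}\qquad(\|\xi\|\le1).\tag{3.2}$$

Indeed, $\xi=0$ gives $z\ge0$. For $0<\|x-u(t)\|\le1$, a small fixed multiple of $\|x-u(t)\|^{\kappa-2}(x-u(t))$ gives $z\ge c\|x-u(t)\|^\kappa$. Moreover, $z\ge z^\kappa$ for $0\le z\le1$. This proves the growth condition, and uniqueness follows from convexity.

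**Proposition 3.1** *Let $0\le\beta\le1$, and let $\|u(t)-u(s)\|^\kappa\le C|t-s|^{1+\beta}$ on $[0,1]$. Then $u$ is realized by a program (3.1) whose index trajectories are uniformly $C^{1,\beta}$, or uniformly Lipschitz if $\beta=0$.* $\diamond$

**Proof.** For $s\in[0,1]$ and $\|\xi\|\le1$, impose
$$z\ge\langle\xi,x-u(s)\rangle-\|\xi\|^{\kappa'}-C|t-s|^{1+\beta}.$$
The point $(u(t),0)$ is feasible by Young's inequality, and $s=t$ gives (3.2). $\square$

In particular, every $1/\kappa$-Hölder curve occurs under the hypotheses of [15, Proposition 4.2]. With constant velocities, the term $|t-s|^{1+\beta}$ is not available. We replace it by a term that is affine in $t$ and in $x$ separately.

**Lemma 3.2** *Let $u,q:[0,1]\to\mathbb R^d$ and a real function $a(s,\xi)$ be bounded. Suppose that, for all $s,t\in[0,1]$ and $\|\xi\|\le1$,*

$$\langle\xi,u(t)-u(s)\rangle-a(s,\xi)(t-s)\le C\|\xi\|^{\kappa'}+(t-s)\langle q(s),u(t)-u(s)\rangle.\tag{3.3}$$

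*Then $u$ is realized by a program (3.1) with constant velocities.* $\diamond$

**Proof.** For all $(s,\xi)$, impose
$$z\ge\langle\xi-(t-s)q(s),\,x-u(s)\rangle-a(s,\xi)(t-s)-C\|\xi\|^{\kappa'}.$$
The right side has the form $\langle y+ty',(x,1)\rangle$, where $(y,y')$ ranges over a bounded set. Let $Y$ be its closure, and put $\Phi(t,(y,y')):=y+ty'$. The point $(u(t),0)$ is feasible by (3.3), and it remains so after taking the closure. The choice $s=t$ gives (3.2). $\square$

We thus need rough curves for which the last term of (3.3) is large and positive. Both constructions use the following scheme. Scales are distributed cyclically over finitely many coordinates, as in Assouad's embedding [4]. An additional coordinate, a paraproduct in the sense of Bony [9], cancels the largest interactions between scales. A related positivity condition defines vertical curves in Heisenberg groups, see [3].

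Regard $\mathbb C^N$ as a real Euclidean space, and let $e_k$ be the unit vector with index $k$ modulo $N$. For $k\ge0$, let $X_k,Q_k:\mathbb R\to\mathbb Ce_k$ be continuous functions with summable supremum norms. Put $P_k:=\sum_{l\le k-N}Q_l$ and, with a constant $C_1$,

$$u(t):=\Big(\sum_kX_k(t),\ -\sum_k\langle P_k(t),X_k(t)\rangle,\ t\Big),\qquad q(s):=\Big(\sum_kQ_k(s),\ 1,\ C_1\Big).\tag{3.4}$$

Since $Q_l$ is orthogonal to $X_k$ for $0<|l-k|<N$, we have

$$\langle q(s),u(t)-u(s)\rangle=C_1(t-s)+\Sigma_1+\Sigma_2+\Sigma_3,\tag{3.5}$$

where

$$\begin{aligned}
\Sigma_1&=\sum_k\langle Q_k(s),X_k(t)-X_k(s)\rangle,\\
\Sigma_2&=\sum_k\sum_{l\ge k+N}\langle Q_l(s),X_k(t)-X_k(s)\rangle,\\
\Sigma_3&=\sum_k\langle P_k(s)-P_k(t),X_k(t)\rangle.
\end{aligned}$$

### 3.2 Sharpness of the Exponent

**Lemma 3.3** *For $0<\alpha<r<1$, there are a dimension $d$, an $\alpha$-Hölder curve $u:[0,1]\to\mathbb R^d$ and a bounded map $q$ such that*
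$$(t-s)\langle q(s),u(t)-u(s)\rangle\ge|t-s|^{1+r}\qquad(s,t\in[0,1]).$$
*In particular, $\|u(t)-u(s)\|\ge c|t-s|^r$.* $\diamond$

**Proof.** The function $H(y):=e^{-ry}\sin(e^y)$ is continuous and decays exponentially as $y\to\pm\infty$. Its integral equals $\int_0^\infty\tau^{-1-r}\sin\tau\,d\tau$. This is positive, because the integrals over successive half-periods alternate in sign and decrease in modulus. As the mesh tends to zero, the Riemann sums of $H$ converge to its integral, uniformly in the position of the grid. We can therefore fix $b>1$ so close to 1 that

$$\sum_{k\in\mathbb Z}b^{-kr}\sin(b^k\delta)=\delta^r\sum_{k\in\mathbb Z}H(k\log b+\log\delta)\ge2\delta^r\qquad(\delta>0).\tag{3.6}$$

In (3.4), take

$$X_k(t):=b^{-k\alpha}\exp(ib^kt)\,e_k,\qquad Q_k(t):=i\,b^{-k(r-\alpha)}\exp(ib^kt)\,e_k,\qquad C_1:=\sum_{k<0}b^{k(1-r)}.$$

Then $\Sigma_1=\sum_{k\ge0}b^{-kr}\sin(b^k(t-s))$. Let $\delta:=|t-s|$. The terms with $k<0$ in (3.6) contribute at most $C_1\delta$, so
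$$(t-s)\big(C_1(t-s)+\Sigma_1\big)\ge2\delta^{1+r}.$$

Splitting the sum where $b^k\delta=1$ shows that $\sum_{k\ge0}b^{-kr}\min\{2,b^k\delta\}\le C\delta^r$. In each of the double sums $\Sigma_2$ and $\Sigma_3$, sum first over the larger index. This gives

$$|\Sigma_2|\le Cb^{-N(r-\alpha)}\delta^r,\qquad|\Sigma_3|\le Cb^{-N\alpha}\delta^r,$$

with $C$ independent of $N$. For large $N$, the asserted inequality follows from (3.5).

The $P_k$ are uniformly bounded, and $\|P_k'\|\le Cb^k$. Hence $X_k$ and $\langle P_k,X_k\rangle$ have increments at most $Cb^{-k\alpha}\min\{1,b^k\delta\}$. Summation shows that $u$ is $\alpha$-Hölder. $\square$

**Theorem 3.4** *Let $\kappa>1$, $0<\beta\le1$ and $r^*<r<1$. In some dimension, there is a program (3.1) satisfying SA that realizes a curve $u$ with*
$$\|u(t)-u(s)\|\ge c|t-s|^r\qquad(s,t\in[0,1]).$$
*If $r>1/(\kappa-1)$, the indices can be chosen to move with constant velocities.* $\diamond$

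**Proof.** Suppose that $r>1/(\kappa-1)$. Then $\alpha:=(1+r)/\kappa<r$. Take $u,q$ from Lemma 3.3. After multiplying $q$ by a large constant, we have
$$\|u(t)-u(s)\|^\kappa\le C|t-s|^{1+r}\le(t-s)\langle q(s),u(t)-u(s)\rangle.$$
Young's inequality gives (3.3) with $a=0$, and Lemma 3.2 applies.

Otherwise $r>(1+\beta)/\kappa$. In this case, apply Lemma 3.3 with $\alpha=(1+\beta)/\kappa$ and then Proposition 3.1. $\square$

Given a rate in $(r^*,1]$, choose $r$ strictly between $r^*$ and that rate. The resulting family has $T_\kappa=T$, and the given rate fails at every parameter.

**Remark 3.5** In the first part of the proof, any further $\alpha$-Hölder coordinates may be appended to $u$, with zeros appended to $q$. Also, $\alpha\downarrow1/(\kappa-1)$ as $r\downarrow1/(\kappa-1)$. Hence, for $\kappa>2$, every Hölder curve of exponent greater than $1/(\kappa-1)$ is a coordinate projection of a curve realized with constant velocities. $\diamond$

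### 3.3 Quadratic Growth

For $\kappa=2$, we replace the circles $\exp(ib^kt)$ by closed curves that build up their speed over many scales. These come from the random walk in Kahane's construction of a singular Zygmund function [13]. For a compact interval $I$ of length $|I|$, let $E(u,I)$ be the uniform distance on $I$ from $u$ to the affine functions.

**Lemma 3.6** *There are absolute constants $J_0\in\mathbb N$ and $C$ such that, for every integer $J\ge J_0$, there exist 1-periodic functions $W_J,Z_J:\mathbb R\to\mathbb C$ with the following properties.*

a. *$|W_J|\le1$, $\operatorname{Lip}W_J\le2$, $|Z_J|\le2$ and $\operatorname{Lip}Z_J\le4^{J+1}$.*

b. *$E(W_J,I)\le C|I|/\sqrt J$ for every interval $I$.*

c. *$\langle Z_J(s),W_J(t)-W_J(s)\rangle/(t-s)\ge1/10$ for $0<|t-s|\le4^{-J}$.* $\diamond$

**Proof.** Among the first $j$ base-4 digits of the fractional part of $t$, count each 1 or 2 as $+1$ and each 0 or 3 as $-1$. Let $S_j(t)$ be the total. On $[0,1)$, this is a simple random walk.

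The function $S_j$ is constant on 4-adic intervals of length $4^{-j}$. Passing to the next such interval turns trailing digits 3 into 0 and changes at most one other digit. Hence the jumps of $S_j$ are at most 2.

For $0\le j\le J$, put
$$\mu_j:=\exp(iS_j/\sqrt J)\,\cos^{J-j}(1/\sqrt J).$$
This is a martingale with $|\mu_{j+1}-\mu_j|\le1/\sqrt J$, and the jumps of each $\mu_j$ are at most $2/\sqrt J$. Since $|\mu_J|=1$ and $0<\mu_0\le e^{-1/2}$, we have $1/3\le|\mu_J-\mu_0|\le2$. Define

$$w_j(t):=\int_0^t(\mu_j-\mu_0),\qquad W_J:=w_J,\qquad Z_J(s):=4^J\big(W_J(s+4^{-J})-W_J(s)\big).$$

These functions are 1-periodic and satisfy a.

The difference $w_{j+1}-w_j$ vanishes on $4^{-j}\mathbb Z$. Therefore $|W_J-w_j|\le2\cdot4^{-j}/\sqrt J$. As $w_0=0$, this proves b for $|I|>1$. Otherwise, take the largest $j\le J$ with $|I|\le4^{-j}$. The piecewise affine function $w_j$ has at most one kink inside $I$, so $E(w_j,I)\le2|I|/\sqrt J$. Either $j=J$ or $4^{-j}<4|I|$, and b follows in both cases.

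In c, both $Z_J(s)$ and the difference quotient of $W_J$ are within $2/\sqrt J$ of $\mu_J(s)-\mu_0$. Their inner product is thus at least $1/9-C/\sqrt J$. $\square$

**Theorem 3.7** *Let $\kappa=2$ and $0<\theta<1$. In some dimension, there is a program (3.1) with constant velocities that realizes a curve $u$ with*
$$\|u(t)-u(s)\|\ge c\,|t-s|\log^\theta\frac e{|t-s|}\qquad(s,t\in[0,1],\ s\ne t).\qquad\diamond$$

**Proof.** *Construction.* Write $\ell(\delta):=\log(e/\delta)$, and define $b>1$ by $b^\theta=221/220$. Put $J_k:=\lceil J_0b^k\rceil$, $\varepsilon_0:=1$ and $\varepsilon_{k+1}:=4^{-J_k}\varepsilon_k$. Then

$$cb^j\le\ell(\delta)\le Cb^j\qquad(\varepsilon_{j+1}<\delta\le\varepsilon_j).\tag{3.7}$$

In (3.4), take $N\ge2$ and

$$X_k(t):=b^{k(1+\theta)/2}\varepsilon_kW_{J_k}(t/\varepsilon_k)\,e_k,\qquad Q_k(t):=b^{-k(1-\theta)/2}Z_{J_k}(t/\varepsilon_k)\,e_k.$$

The $P_k$ are uniformly bounded, with $P_0=0$ and $\operatorname{Lip}P_k\le C/\varepsilon_{k-1}$ for $k\ge1$. Moreover,

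$$\sum_{k\ge1}\frac{\sup\|X_k\|}{\varepsilon_{k-1}}\le\sum_{k\ge1}b^{k(1+\theta)/2}4^{-J_{k-1}}<\infty.\tag{3.8}$$

*Positivity.* Let $\delta:=|t-s|\in(\varepsilon_{j+1},\varepsilon_j]$. By Lemma 3.6, the $k$-th term of $\Sigma_1/(t-s)$ is at least $b^{k\theta}/10$ if $k<j$. For every $k$, its modulus is at most $4b^{k\theta}\min\{1,\varepsilon_k/\delta\}$. Since $b^\theta\le2$ and $\varepsilon_{k+1}\le\varepsilon_k/4$,

$$\sum_{k\ge j}b^{k\theta}\min\{1,\varepsilon_k/\delta\}\le5b^{j\theta},\qquad\text{while}\qquad\sum_{k<j}b^{k\theta}=220(b^{j\theta}-1).$$

Thus $\Sigma_1/(t-s)\ge2b^{j\theta}-22$. The same two sums give
$$|\Sigma_2|\le Cb^{-N(1-\theta)/2}b^{j\theta}\delta,$$
with $C$ independent of $N$. Fix $N$ so large that $|\Sigma_2|\le b^{j\theta}\delta$. By (3.8), $|\Sigma_3|\le C\delta$. For large $C_1$, formulas (3.5) and (3.7) now yield

$$(t-s)\langle q(s),u(t)-u(s)\rangle\ge c\,\delta^2\ell(\delta)^\theta.\tag{3.9}$$

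As $q$ is bounded, this proves the lower bound in the theorem. It remains to verify (3.3).

*Affine approximation of $u$.* Let $\varepsilon_{j+1}<|I|\le\varepsilon_j$. For $k\le j+1$, Lemma 3.6b gives $E(X_k,I)\le Cb^{k\theta/2}|I|$. By (3.8), the terms with $k\ge j+2$ contribute at most $C|I|$ in total. Freezing $P_k$ at a point of $I$ gives
$$E(\langle P_k,X_k\rangle,I)\le C\,E(X_k,I)+|I|\operatorname{Lip}P_k\,\sup\|X_k\|.$$

Put $\phi(\delta):=\delta\,\ell(\delta)^{\theta/2}$, which is an increasing bijection of $(0,1]$. Summing the preceding estimates, we find $E(u,I)\le C\phi(|I|)$ for $|I|\le1$. Since $u$ is locally bounded, for each $s\in[0,1]$ and $0<\delta\le1$ there is thus a vector $\sigma_\delta=\sigma_\delta(s)$ with

$$\|u(t)-u(s)-\sigma_\delta(t-s)\|\le C\phi(\delta)\qquad(|t-s|\le\delta).\tag{3.10}$$

Here $\|\sigma_1\|\le C$, and $\|\sigma_\delta-\sigma_{\delta'}\|\le C\ell(\delta)^{\theta/2}$ for $\delta\le\delta'\le\min\{2\delta,1\}$. Repeated doubling gives

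$$\|\sigma_\eta-\sigma_\delta\|\le C\ell(\eta)^{\theta/2}\ell(\eta/\delta)\qquad(0<\eta\le\delta\le1).\tag{3.11}$$

*Verification of (3.3).* Put $a(s,0):=0$. For $0<\|\xi\|\le1$, choose $\eta$ with $\phi(\eta)=\|\xi\|$, and put $a(s,\xi):=\langle\xi,\sigma_\eta\rangle$. This function is bounded, by (3.11) with $\delta=1$.

If $\delta=|t-s|\le\eta$, the left side of (3.3) is at most $C\|\xi\|^2$ by (3.10). If $\delta>\eta$, then (3.10), (3.11) and the inequality $\ell(\eta)\le\ell(\delta)\ell(\eta/\delta)$ bound it by

$$C\eta\delta\,\ell(\eta)^\theta\ell(\eta/\delta)\le C\delta^2\ell(\delta)^\theta\cdot\frac\eta\delta\,\ell(\eta/\delta)^2\le C\delta^2\ell(\delta)^\theta.$$

In view of (3.9), condition (3.3) holds once $q$ is multiplied by a large constant. Lemma 3.2 completes the proof. $\square$

Theorems 2.4b and 3.7 identify 1 as the critical power of the logarithm. In particular, linearity, EMFCQ, uniform quadratic growth and constant velocities together do not guarantee the rate 1 at even a single parameter.

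### 3.4 The Role of Convexity

**Example 3.8** Without (1.2), no rate above $1/\kappa$ need hold at any parameter. By Assouad's theorem [4], there is a curve $u:[0,1]\to\mathbb R^d$, for some $d$, with
$$|t-s|\le\|u(t)-u(s)\|^\kappa\le C|t-s|.$$
Let $\Xi$ be a closed ball containing this curve in its interior, and put $L:=1+2^\kappa$. Minimize $z$ subject to

$$z\ge\sigma t-L\|x-\xi\|^\kappa+\min_{s\in[0,1]}\big(L\|u(s)-\xi\|^\kappa-\sigma s\big)\qquad(\sigma=\pm1,\ \xi\in\Xi).$$

EMFCQ, (1.1) and (1.3) with $\beta=1$ hold, and $(u(t),0)$ is feasible.

Let $(x,z)$ be feasible with $x\in\Xi$, and let $u(s_0)$ be a point of the curve nearest to $x$. Then $|s-s_0|\le2^\kappa\|u(s)-x\|^\kappa$ for all $s$. Choosing $\xi=x$ and $\sigma$ with $\sigma(t-s_0)=|t-s_0|$, we obtain
$$z\ge|t-s_0|+\|u(s_0)-x\|^\kappa\ge c\|x-u(t)\|^\kappa.$$
Thus $(u(t),0)$ is the unique minimizer in $\Xi\times\mathbb R$ and is strict of order $\kappa$. Its rate of stability as a local minimizer is exactly $1/\kappa$ at every $t$. $\diamond$

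## 4 CONCLUDING REMARKS

Among rates $r\le1$, the supremum of those that hold almost everywhere on $T_\kappa$ for all families satisfying SA is $\min\{1,r^*\}$. Smoothness beyond $\beta=1$ does not raise it, since the examples with constant velocities have polynomial $f$, $g$ and $\Phi$.

We have not decided whether the rate $r^*$ itself holds almost everywhere when $r^*<1$, nor whether the modulus $\delta\log(1/\delta)$ does when $\kappa=2$ and $\beta=1$.

The dimensions in Theorems 3.4 and 3.7 grow as the critical exponents are approached. Our results therefore leave room for better exponents in a fixed dimension. Likewise, the index sets in the examples are merely compact, and better rates may hold for smooth data on a compact manifold of indices.
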